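\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\UU}{\mathcal U}
\newcommand{\Ab}{\mathsf A}
\newcommand{\Eb}{\mathsf E}
\newcommand{\Ib}{\mathsf I}
\newcommand{\Ub}{{\mathsf U}}
\newcommand{\av}{\mathbf a}
\newcommand{\dv}{\mathbf d}
\newcommand{\e}{\mathbf e}
\newcommand{\uv}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
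\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Uall}{\UU_{\mathrm{all}}}

\title{Maximal Common Cliques under Adversarial Uncertainty:\\ a quadratic min-max model without spurious solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous formulations for the cliques shared by all graphs in a family controlled by an adversary. Bomze, Faccio, Rinaldi and Spisso identified the maximum common cliques with the \emph{stable} global solutions of a quadratic min-max problem in $2n$ variables, whose penalty parameter is at least of order $n^2$. They asked for a model in which local solutions correspond to maximal common cliques. We give such a model. It is a quadratic min-max problem in $n$ variables over a box, and it admits vertex weights. For a family of $m$ graphs and any penalty above $\min\{m,n/2\}$, its stationary points, local minimizers and global minimizers correspond exactly to the common cliques, the maximal common cliques and the maximum common cliques. We determine the optimal worst-case threshold for all $n$ and $m$. For the earlier model, we remove the stability requirement and lower the penalty bound, and we show that local equivalence fails for all parameter values. It also fails for every symmetric quadratic model on the simplex. Finally, we prove a dimension-free error bound, which implies that a projection-free method identifies a common clique in polynomially many steps.

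\medskip\noindent
\textbf{Keywords} maximum clique $\cdot$ adversarial uncertainty $\cdot$ exact penalty $\cdot$ spurious solutions
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with adjacency matrix $\Ab_\G$. We write $ij$ for the pair $\{i,j\}$, $\e_i$ for the $i$-th unit vector, $\e$ for the all-ones vector, and $\Delta^V=\{\x\in\R^n_+:\e\T\x=1\}$ for the standard simplex. Norms are Euclidean. The characteristic vector of a nonempty set $S\subseteq V$ is $\x(S)=\frac1{|S|}\sum_{i\in S}\e_i$. A clique is a possibly empty set of pairwise adjacent vertices. It is \emph{maximal} if no other clique contains it, and \emph{maximum} if it has the largest possible size $\omega(\G)$.

Continuous approaches to cliques go back to the identity of Motzkin and Straus~\cite{MS},
\begin{equation}\label{eq:MS}
\max_{\x\in\Delta^V}\x\T\Ab_\G\x=1-\frac1{\omega(\G)}\,.
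\end{equation}
Bomze~\cite{Bomze} showed that, once $\Ab_\G$ is replaced by $\frac12\Ib_n+\Ab_\G$, the local and global maximizers are the characteristic vectors of the maximal and maximum cliques, respectively. Hungerford and Rinaldi~\cite{HR} extended this to a class of regularizers. The local statement matters in practice, since iterative methods cannot be expected to find global solutions.

Other feasible sets have been used as well. Minimizing $\y\T(\Ab_{\overline\G}-\Ib_n)\y$ over binary vectors, with $\overline\G$ the complement of $\G$, is a classical formulation~\cite{PR,survey}. Continuous formulations over the unit cube are studied in~\cite{Abello,MBP}. Belachew and Gillis~\cite{BG} gave a penalized rank-one approximation problem whose local minimizers are the maximal cliques when the penalty is at least $n$, and whose stationary points approach cliques as the penalty grows. Emine and Ghaddar~\cite{EG} found a nearly sharp penalty threshold for its biclique counterpart. All these results concern a single known graph.

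Bomze, Faccio, Rinaldi and Spisso~\cite{BFRS} introduced an adversarial version of the problem. A seeker proposes a weighted selection of vertices, and an adversary answers with a graph from a hidden family in which that selection is worst connected. The seeker wants a largest \emph{common clique}, that is, a set which is a clique in each graph of the family. The main theorem of~\cite{BFRS} characterizes these sets through certain global solutions of a min-max problem. In~\cite[Section~5]{BFRS} the authors ask for an equivalence between maximal common cliques and local solutions of their model or a related one. We strengthen their theorem and answer this question.

\subsection{Preliminary formulation}\label{sec:prelim}

As in~\cite{BFRS}, the family is given by a set $\UU$ of $m\ge1$ matrices $\Ub=\frac12\Ib_n+\Ab_{\G(\Ub)}$, and $\overline\Eb=\e\e\T-\frac12\Ib_n$ is the matrix of the complete graph $\KK_n$. Let $N_\Ub$ be the set of non-edges of $\G(\Ub)$. The pairs in $N:=\bigcup_{\Ub\in\UU}N_\Ub$ are called \emph{conflicts}. The common cliques are the sets containing no conflict, and $\omega$ denotes their largest size. Put
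\[
q_\Ub(\y):=\tfrac12\,\y\T(\overline\Eb-\Ub)\y=\sum_{ij\in N_\Ub}y_iy_j\,,\qquad
P(\y):=\max_{\Ub\in\UU}q_\Ub(\y)\,.
\]
The adversary's answers to $\y$ are the matrices attaining $P(\y)$. For $\y\ge0$, we have $P(\y)=0$ if and only if $\supp(\y)$ is a common clique.

The model of~\cite{BFRS} has three parameters, $\beta>0$, $\gamma>0$ and $0<\eps\le1/n$. It minimizes
\[
G(\x,\y):=\max_{\Ub\in\UU}\Big[-\x\T\Ub\x+\beta\,\x\T(\overline\Eb-\Ub)\x-\frac1{2\gamma}\norm\y^2\Big]
\]
over $\Delta^V_\eps:=\{(\x,\y)\in\Delta^V\times[0,1]^n:\eps\y\le\x\le\y\}$. On this set,
\begin{equation}\label{eq:G}
G(\x,\y)=-1+\tfrac12\norm\x^2+2(1+\beta)P(\x)-\frac1{2\gamma}\norm\y^2\,.
\end{equation}
A global minimizer is called \emph{stable} if it remains one when $\eps$ is slightly decreased and $\beta$ is adjusted accordingly. By~\cite[Theorem~2]{BFRS}, the stable global minimizers correspond to the maximum common cliques when the parameters satisfy
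\begin{equation}\label{eq:oldbound}
\beta>\Big(1-\frac1{2(n-1)}+\frac n{2\gamma}\Big)\frac1{2\eps^2}\,.
\end{equation}
The right-hand side is at least $n^2/4+n^3/(4\gamma)$.

This theorem has no local counterpart, as the following example shows. For a nonempty set $F$ of pairs, let $\UU[F]$ be the family of the graphs $\KK_n-f$, $f\in F$, and let $\Uall:=\UU[\binom V2]$.

\begin{example}\label{ex:spurious}
Let $n\ge3$ and $\UU=\Uall$, so that the maximal common cliques are the single vertices. If $\e\T\dv=0$, the numbers $d_i+d_j$ with $i<j$ sum to zero, and they all vanish only if $\dv=0$. By compactness and homogeneity, there is $c_n>0$ such that
\begin{equation}\label{eq:kink}
\max_{i<j}\,(d_i+d_j)\ge c_n\norm\dv\qquad\text{whenever }\e\T\dv=0\,.
\end{equation}
Hence $P(\e/n+\dv)\ge P(\e/n)+c_n\norm\dv/n-\norm\dv^2$ for such $\dv$. The other terms of~\eqref{eq:G} are uniquely minimized at the feasible point $(\e/n,\e)$. This point is therefore a strict local minimizer of $G$ for \emph{all} $\beta,\gamma,\eps$, although each pair in its support is a conflict.
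\end{example}

For one graph, such a point is ruled out by shifting weight between the ends of a non-edge. Here every shift increases some of the active quadratics to first order. Increasing $\beta$ only makes this worse.

\subsection{Contributions}

Our results are the following.
\begin{itemize}
\item We place the penalty on $\y$ and discard $\x$, $\eps$ and $\gamma$. For unit weights this gives
\[
\min_{\y\in[0,1]^n}\ \max_{\Ub\in\UU}\ \big[\beta\,\y\T(\overline\Eb-\Ub)\y-\norm\y^2\big]\,.
\]
For $\beta>\min\{m,n/2\}$, its stationary points, local minimizers and global minimizers are the indicator vectors of the common, maximal common and maximum common cliques (Theorem~\ref{thm:main}). For $m=\beta=1$ the objective is that of the zero-one formulation in~\cite{PR,survey}. The new ingredient is a descent direction, built from a fractional vertex cover, which serves all active graphs at once. We also find the optimal threshold for every $n$ and $m$ (Theorem~\ref{thm:sharp}).

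\item For the model of~\cite{BFRS} itself, we characterize \emph{all} global minimizers under a condition weaker than~\eqref{eq:oldbound}, so stability is automatic (Theorem~\ref{thm:old}). We also show that no symmetric quadratic model on the simplex has the local equivalence (Proposition~\ref{prop:nogo}).

\item We show that approximately stationary points of the new model are close to common cliques, with constants independent of $n$ and $m$ (Theorem~\ref{thm:error}). A Frank--Wolfe method therefore identifies a common clique in polynomially many steps (Theorem~\ref{thm:alg}). The convergence results of~\cite{BFRS} give stationarity, which by Example~\ref{ex:spurious} need not yield a common clique in that model.
\end{itemize}

Section~\ref{sec:exact} contains the equivalence theorems and their sharpness. Section~\ref{sec:alg} treats approximate stationarity and the algorithm, and Section~\ref{sec:concl} concludes.

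\section{Exact penalization on a box leads to all maximal common cliques}\label{sec:exact}

\subsection{A single penalty term; stationarity and vertex covers}

Let $w_i>0$ be vertex weights, and put $w(C):=\sum_{i\in C}w_i$ and $u_i:=\sqrt{w_i}$. The setting of~\cite{BFRS} is that of unit weights. Define
\[
Y:=\{\y\in\R^n:0\le\y\le\uv\}\,,\qquad \y(C):=\sum_{i\in C}u_i\e_i\,,\qquad
h_\Ub(\y):=2\beta q_\Ub(\y)-\norm\y^2\,,
\]
where $\beta>0$ throughout. Our model is
\begin{equation}\label{eq:box}
\min_{\y\in Y}H(\y)\,,\qquad H(\y):=\max_{\Ub\in\UU}h_\Ub(\y)=2\beta P(\y)-\norm\y^2\,.
\end{equation}
For a common clique $C$ we have $H(\y(C))=-w(C)$. The active set $\UU(\y):=\{\Ub\in\UU:q_\Ub(\y)=P(\y)\}$ consists of the adversary's answers to $\y$.

\begin{definition}\label{def:stat}
A point $\y\in Y$ is \emph{stationary} for~\eqref{eq:box} if
\[
\max_{\Ub\in\UU(\y)}\nabla h_\Ub(\y)\T(\z-\y)\ge0\qquad\text{for all }\z\in Y\,.
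\]
\end{definition}

This is Clarke stationarity as used in~\cite{BFRS}. The maximum is the directional derivative of $H$, so local minimizers are stationary. By the minimax theorem, $\y$ is stationary if and only if some convex combination $\mathbf g$ of the active gradients satisfies $\mathbf g\T(\z-\y)\ge0$ on $Y$. This says that $(\y,H(\y))$ is a KKT point of the epigraphic problem $\min\{\nu:\y\in Y,\ h_\Ub(\y)\le\nu\text{ for all }\Ub\in\UU\}$.

The penalty we need is controlled by two covering numbers. The first is the fractional number of graphs needed to exhibit all conflicts,
\[
\kappa:=\min\Big\{\sum_{\Ub\in\UU}t_\Ub:\ t_\Ub\ge0,\ \sum_{\Ub:\,f\in N_\Ub}t_\Ub\ge1\text{ for all }f\in N\Big\}\le\min\{m,|N|\}\,.
\]
The second is defined for any set $F$ of pairs by
\[
\theta(F):=\min\big\{\tfrac12\norm\vv^2:\ \vv\ge0,\ v_iv_j\ge1\text{ for all }ij\in F\big\}\,.
\]
It is monotone in $F$. Taking $\vv$ binary shows that it is at most half the number of vertices covered by $F$. We set
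\[
\beta^*:=\min\{\kappa,\theta(N)\}\le\min\{m,n/2\}\,.
\]
For $\y\ge0$ we have
\begin{equation}\label{eq:basic}
y_iy_j\le P(\y)\quad\text{for all }ij\in N\,,\qquad\quad \sum_{ij\in N}y_iy_j\le\kappa P(\y)\,.
\end{equation}
The second inequality holds because the sum is at most $\sum_\Ub t_\Ub q_\Ub(\y)$ for every feasible $(t_\Ub)$.

\begin{lemma}\label{lem:cover}
Let $\y\in\R^n_+$.
\begin{enumerate}
\item[(a)] There is a set $K\subseteq V$ meeting every conflict such that $y_i^2\le P(\y)$ for all $i\in K$, and $\sum_{i\in K}y_i^2\le\kappa P(\y)$.
\item[(b)] There is $\av\in[0,1]^n$ such that $a_i+a_j\ge1$ for all $ij\in N$, and $\sum_{i\in V}a_iy_i^2\le\beta^*P(\y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) From each conflict choose an end with the smaller value of $\y$, and let $K$ be the set of chosen vertices. If $i$ was chosen from $ij$, then $y_i^2\le y_iy_j$. Distinct vertices of $K$ come from distinct conflicts, so both claims follow from~\eqref{eq:basic}.

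(b) If $\beta^*=\kappa$, take the indicator vector of $K$. Otherwise let $\vv$ attain $\theta(N)$, and put
\[
a_i:=\min\Big\{1,\frac{P(\y)\,v_i^2}{2y_i^2}\Big\}\quad\text{if }y_i>0\,,\qquad a_i:=1\quad\text{if }y_i=0\,.
\]
Then $\sum_ia_iy_i^2\le\frac12P(\y)\norm\vv^2=\beta^*P(\y)$. Let $ij\in N$. If $a_i=1$ or $a_j=1$, then $a_i+a_j\ge1$. Otherwise $y_i,y_j>0$, and~\eqref{eq:basic} gives
\[
a_i+a_j\ge2\sqrt{a_ia_j}=\frac{P(\y)\,v_iv_j}{y_iy_j}\ge1\,.\qedhere
\]
\end{proof}

Shrinking each $y_i$ at relative rate $a_i$ reduces all the penalties simultaneously, at a small cost in $\norm\y^2$.

\begin{lemma}\label{lem:descent}
For every $\y\in Y$ there is $\dv$ with $\y+\dv\in Y$ and
\[
\nabla h_\Ub(\y)\T\dv\le-2\beta q_\Ub(\y)+2\beta^*P(\y)\qquad\text{for all }\Ub\in\UU\,.
\]
\end{lemma}

\begin{proof}
Take $d_i:=-a_iy_i$, with $\av$ from Lemma~\ref{lem:cover}(b). Then $0\le\y+\dv\le\y$, and
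\[
\nabla q_\Ub(\y)\T\dv=-\sum_{ij\in N_\Ub}(a_i+a_j)y_iy_j\le-q_\Ub(\y)\,,\qquad
-2\y\T\dv=2\sum_ia_iy_i^2\le2\beta^*P(\y)\,.\qedhere
\]
\end{proof}

\subsection{The role of points supported on common cliques}

The behaviour of~\eqref{eq:box} at such points does not depend on the size of $\beta$.

\begin{proposition}\label{prop:cliques}
Let $C$ be a common clique.
\begin{enumerate}
\item[(a)] A point $\y\in Y$ with support $C$ is stationary if and only if $\y=\y(C)$.
\item[(b)] If $j\notin C$ and $C\cup\{j\}$ is a common clique, then $H(\y(C)+t\e_j)=H(\y(C))-t^2$ for $0\le t\le u_j$.
\item[(c)] If $C$ is maximal, then $\y(C)$ is a strict local minimizer of~\eqref{eq:box}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $C$ contains no conflict, every $\Ub\in\UU$ satisfies
\[
[\nabla h_\Ub(\y)]_i=-2y_i\quad(i\in C)\,,\qquad
[\nabla h_\Ub(\y)]_i=2\beta\sum_{j:\,ij\in N_\Ub}y_j\ge0\quad(i\notin C)\,.
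\]
If $\y=\y(C)$, it follows that $\nabla h_\Ub(\y)\T(\z-\y)\ge0$ for all $\z\in Y$. Otherwise we have $\nabla h_\Ub(\y)\T(\y(C)-\y)=-2\sum_{i\in C}y_i(u_i-y_i)<0$ for all $\Ub$.

(b) The function $P$ vanishes on this segment.

(c) Let $\underline u:=\min_iu_i$. For $\y\in Y$ put $s:=\max_{j\notin C}y_j$, with $s:=0$ if $C=V$. If $\y$ is close enough to $\y(C)$, then $y_i\ge\underline u/2$ for all $i\in C$, and $s<\beta\underline u/n$. By maximality, each vertex outside $C$ is in conflict with a vertex of $C$. Hence $P(\y)\ge\underline u\,s/2$, and
\[
H(\y)-H(\y(C))\ge s(\beta\underline u-ns)+\sum_{i\in C}(u_i^2-y_i^2)\,.
\]
The right-hand side is positive unless $\y=\y(C)$.
\end{proof}

\subsection{Local and global equivalence: optimal penalty values}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\beta>\beta^*$; this holds in particular if $\beta>\min\{m,n/2\}$. Then a point $\y\in Y$ is
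\begin{enumerate}
\item[(a)] stationary for~\eqref{eq:box} if and only if $\y=\y(C)$ for a common clique $C$;
\item[(b)] a local minimizer of~\eqref{eq:box} if and only if $\y=\y(C)$ for a maximal common clique $C$;
\item[(c)] a global minimizer of~\eqref{eq:box} if and only if $\y=\y(C)$ for a common clique $C$ of maximum weight.
\end{enumerate}
Every local minimizer is strict. At every other stationary point, $H$ decreases quadratically along some feasible coordinate direction.
\end{theorem}

\begin{proof}
If $P(\y)>0$, the direction of Lemma~\ref{lem:descent} satisfies
\[
\nabla h_\Ub(\y)\T\dv\le-2(\beta-\beta^*)P(\y)<0\qquad\text{for all }\Ub\in\UU(\y)\,.
\]
Therefore
\begin{equation}\label{eq:key}
\text{every stationary point $\y$ satisfies }P(\y)=0\,.
\end{equation}
The rest of the proof uses only~\eqref{eq:key}. Together with Proposition~\ref{prop:cliques}(a), it gives (a). Local minimizers are stationary, so (b) and the last two assertions follow from Proposition~\ref{prop:cliques}(b) and (c). A global minimizer exists by compactness and is a local minimizer. Since $H(\y(C))=-w(C)$ for every common clique $C$, we obtain (c).
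\end{proof}

Thus any $\beta>n/2$ works for all families and all weights, even with exponentially many graphs, and the seeker can choose $\beta$ without any knowledge of $\UU$. For comparison, the experiments in~\cite{BFRS} have $m=50$, $n\ge125$, $\gamma=1$ and $\eps=10^{-3}$. There~\eqref{eq:oldbound} requires a penalty above $3\cdot10^7$, while any $\beta>50$ suffices in Theorem~\ref{thm:main}.

The bound $\min\{m,n/2\}$ turns out to be optimal, apart from a small correction when $n=2m-1$. Define
\[
b(n,m):=\begin{cases}m-2+\sqrt2&\text{if }n=2m-1\,,\\ \min\{m,n/2\}&\text{otherwise.}\end{cases}
\]
We say that an instance \emph{fails up to $M$} if $V$ is not a common clique, but $\y(V)$ is stationary for $\beta=M$ and is a strict local minimizer for all $0<\beta<M$.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] If $\beta>b(n,m)$, the conclusions of Theorem~\ref{thm:main} hold for all weighted instances with $n$ vertices and at most $m$ graphs.
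\item[(b)] One of these instances fails up to $b(n,m)$. If $n\ne2m-1$, it can be chosen with unit weights.
\item[(c)] For every nonempty set $N_0$ of pairs, some weighted instance with $N\subseteq N_0$ fails up to $\theta(N_0)$. Hence $\theta(N_0)$ is the optimal threshold for the class of weighted instances with $N\subseteq N_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:main} we may assume $n=2m-1$, and it suffices to prove~\eqref{eq:key}. Suppose that $\y$ is stationary with $P(\y)>0$, and let $S=\supp(\y)$. For each $\Ub\in\UU(\y)$ choose a pair of $N_\Ub$ contained in $S$. The chosen pairs form a set $F$ with $|F|\le m$. Let $\vv$ attain $\theta(F)$, and put $d_i:=-v_i^2/y_i$ for $i\in S$ and $d_i:=0$ otherwise. Then $\y+t\dv\in Y$ for small $t>0$. If $ij$ is the pair chosen for $\Ub$, then $\dv\le0$ gives
\[
\nabla q_\Ub(\y)\T\dv\le-v_i^2\frac{y_j}{y_i}-v_j^2\frac{y_i}{y_j}\le-2v_iv_j\le-2\,.
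\]
Moreover $-2\y\T\dv\le2\norm\vv^2=4\theta(F)$. So $\nabla h_\Ub(\y)\T\dv\le4(\theta(F)-\beta)$ for all active $\Ub$, and stationarity forces $\beta\le\theta(F)$.

If $F$ leaves a vertex uncovered, then $\theta(F)\le m-1<b(n,m)$. Otherwise at most $m$ pairs cover $2m-1$ vertices, so $F$ is the disjoint union of a three-vertex path and $m-2$ pairs. Consider the vector $\hat\vv$ with entry $2^{1/4}$ at the centre of the path, $2^{-1/4}$ at its two ends, and $1$ elsewhere. It shows that $\theta(F)\le\sqrt2+m-2$. In both cases $\beta\le b(n,m)$, a contradiction.

For (b) and (c) we use the following criterion. Suppose that a set $F$ of pairs, a vector $\uv>0$ and numbers $\mu_f\ge0$ with $M:=\sum_{f\in F}\mu_f>0$ satisfy
\begin{equation}\label{eq:crit}
u_iu_j=1\quad(ij\in F)\,,\qquad\sum_{j:\,ij\in F}\mu_{ij}u_j\le u_i\quad(i\in V)\,.
\end{equation}
Then the family $\UU[F]$ with weights $w_i=u_i^2$ fails up to $M$. Indeed, all its graphs are active at $\uv=\y(V)$. The convex combination
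\[
\bar h(\y):=\frac{2\beta}M\sum_{ij\in F}\mu_{ij}y_iy_j-\norm\y^2
\]
of the functions $h_\Ub$ thus satisfies $\bar h\le H$, with equality at $\uv$. By~\eqref{eq:crit}, $[\nabla\bar h(\uv)]_i\le-2(1-\beta/M)u_i$ for all $i$. For $\beta=M$ this proves stationarity. For $\beta<M$ all these derivatives are negative, so $\uv$ is a strict local minimizer of $\bar h$ on $Y$, and hence of $H$.

(b) In each case below, the components of $F$ are vertex-disjoint, and $\mu_f=1$ for every pair $f$ that is a component by itself.
\begin{itemize}
\item If $n\ge2m$ or $n$ is even, take $\min\{m,n/2\}$ pairs, and $\uv=\e$.
\item If $n$ is odd and $n\le2m-3$, take a triangle with $\mu_f=\frac12$ on its sides, $(n-3)/2$ further pairs, and $\uv=\e$. Here $|F|=(n+3)/2\le m$.
\item If $n=2m-1$, take a three-vertex path with $\mu_f=1/\sqrt2$ on its two pairs, $m-2$ further pairs, and $\uv=\hat\vv$.
\end{itemize}
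In all three cases~\eqref{eq:crit} holds, $|F|\le m$ and $M=b(n,m)$.

(c) Let $\vv$ attain $\theta(N_0)$, and let $W$ be the set of vertices covered by $N_0$. Then $\vv$ is positive on $W$ and zero elsewhere. Regard the problem defining $\theta(N_0)$ as one in the variables indexed by $W$. Each product $v_iv_j$, $ij\in N_0$, has positive derivative in the direction $\vv$, so the Mangasarian--Fromovitz condition holds. Hence there are KKT multipliers $\mu_{ij}\ge0$ with
\[
v_i=\sum_{j:\,ij\in N_0}\mu_{ij}v_j\quad(i\in W)\,,\qquad\mu_{ij}(v_iv_j-1)=0\quad(ij\in N_0)\,.
\]
Multiplying the first equation by $v_i$ and summing over $i$ gives $\sum_f\mu_f=\theta(N_0)$. So~\eqref{eq:crit} holds with $M=\theta(N_0)$, if we take $F=\{f:\mu_f>0\}$, $u_i=v_i$ on $W$ and $u_i=1$ elsewhere. The last assertion follows from Theorem~\ref{thm:main} and the monotonicity of $\theta$.
\end{proof}

\subsection{Back to the simplex: stability is automatic, local equivalence fails}

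In this subsection and in Section~\ref{sec:alg} all weights equal one, so $\y(C)$ is the indicator vector of $C$. Lemma~\ref{lem:cover} also improves~\cite[Theorem~2]{BFRS} without any change to that model.

\begin{theorem}\label{thm:old}
Let $\beta,\gamma>0$ and $0<\eps\le1/n$, and put $r:=\min\{\kappa,n-\omega\}$. If
\begin{equation}\label{eq:newbound}
\beta>\frac\kappa2-1+\frac r{4\gamma\eps^2}\,,
\end{equation}
then the global minimizers of $G$ over $\Delta^V_\eps$ are exactly the points $(\x(C),\y(C))$ with $C$ a maximum common clique. Condition~\eqref{eq:oldbound} implies~\eqref{eq:newbound}. For $\UU=\Uall$, $\eps=1/n$ and any $\gamma$, condition~\eqref{eq:newbound} is also necessary.
\end{theorem}

\begin{proof}
Let $(\x,\y)\in\Delta^V_\eps$. Applied to the graph whose non-edges are the conflicts, \eqref{eq:MS} gives $\norm\x^2+2\sum_{ij\in N}x_ix_j\ge1/\omega$. By~\eqref{eq:basic},
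\begin{equation}\label{eq:xpart}
\tfrac12\norm\x^2\ge\frac1{2\omega}-\kappa P(\x)\,.
\end{equation}
Next take the set $K$ of Lemma~\ref{lem:cover}(a) for $\y$. Its complement is a common clique, of size $k\le\omega$, so $\norm\y^2\le\omega+\kappa P(\y)$. With $p:=\min\{1,P(\y)\}$ we also have $\norm\y^2\le k+(n-k)p\le\omega+(n-\omega)p$. Since $\eps\y\le\x$, these two bounds yield
\begin{equation}\label{eq:ypart}
\norm\y^2\le\omega+rP(\y)\le\omega+\frac r{\eps^2}P(\x)\,.
\end{equation}
Put $\psi(s):=-1+\frac1{2s}-\frac s{2\gamma}$, a strictly decreasing function of $s>0$. Inserting~\eqref{eq:xpart} and~\eqref{eq:ypart} into~\eqref{eq:G}, we get
\[
G(\x,\y)\ge\psi(\omega)+\Big(2(1+\beta)-\kappa-\frac r{2\gamma\eps^2}\Big)P(\x)\,.
\]
By~\eqref{eq:newbound}, $G(\x,\y)>\psi(\omega)$ whenever $P(\x)>0$. If $P(\x)=0$, then $C=\supp(\x)=\supp(\y)$ is a common clique. In that case~\eqref{eq:G} gives $G(\x,\y)\ge\psi(|C|)$, with equality exactly at $(\x(C),\y(C))$. This proves the first assertion.

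The right-hand side of~\eqref{eq:oldbound} is at least $n^2/4+n/(4\gamma\eps^2)$, while $\kappa\le\binom n2$ and $r<n$. This proves the second assertion.

For $\Uall$ we have $\omega=1$, $\kappa=\binom n2$ and $r=n-1$. With $\eps=1/n$, formula~\eqref{eq:G} gives
\[
G(\e/n,\e)-\psi(1)=\frac2{n^2}\Big(1+\beta-\frac\kappa2-\frac r{4\gamma\eps^2}\Big)\,.
\]
If~\eqref{eq:newbound} fails, then $(\e/n,\e)$ is at least as good as the points given by maximum common cliques.
\end{proof}

Under~\eqref{eq:newbound} the set of global minimizers does not depend on the parameters, so all of them are stable. The term $\kappa/2-1$ refines the quantity $m/2-1$, which appears in~\cite[Proposition~1]{BFRS} in a sufficient condition for maximal common cliques to be KKT points.

We now explain why we left the simplex, and why some stationary points other than the maximal common cliques must remain. Let $Z\subseteq\R^n$ be nonempty, compact, convex and invariant under permutations of the coordinates. A \emph{symmetric model} on $Z$ assigns to each graph $\G$ on $V$ a $C^1$ function $\varphi_\G$ on $\R^n$, such that $\varphi_{\pi\G}(\pi\z)=\varphi_\G(\z)$ for all permutations $\pi$. It associates with $\UU$ the problem $\min_{\z\in Z}\max_{\Ub\in\UU}\varphi_{\G(\Ub)}(\z)$. Stationarity is understood as in Definition~\ref{def:stat}.

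\begin{proposition}\label{prop:nogo}
Let $n\ge3$, and consider a symmetric model on $Z$.
\begin{enumerate}
\item[(a)] If $Z=\Delta^V$ and all $\varphi_\G$ are polynomials of degree at most two, then for some family the set of local minimizers differs from $\{\x(C):C\text{ a maximal common clique}\}$.
\item[(b)] For any $Z$, the problem associated with $\Uall$ has a stationary point whose coordinates are all equal, although the maximal common cliques are single vertices.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\varphi_{ij}$ for the function assigned to $\KK_n-ij$.

(a) The polynomial $\dv\mapsto\varphi_{12}(\e/n+\dv)$ is symmetric in $d_1,d_2$ and in $d_3,\dots,d_n$. On the hyperplane $\e\T\dv=0$ we can substitute $\sum_{i\ge3}d_i=-(d_1+d_2)$. There the polynomial takes the form
\[
\varphi_{12}(\e/n)+s\,(d_1+d_2)+\rho_1(d_1-d_2)^2+\rho_2(d_1+d_2)^2+\rho_3\sum_{3\le i<j}(d_i-d_j)^2\,,
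\]
where we set $\rho_3=0$ if $n=3$. By symmetry, the linear term of $\varphi_{ij}$ is $s(d_i+d_j)$. If $s\ne0$, then~\eqref{eq:kink}, applied to $s\dv$, shows that $\e/n$ is a strict local minimizer for $\Uall$, and we are done.

Let $s=0$, and consider the family consisting only of $\KK_n-\{1,2\}$. We may assume that $\x(V\setminus\{2\})$ is a local minimizer, since otherwise we are done. On the segment $x_1=t$, $x_2=0$, $x_i=(1-t)/(n-2)$ for $i\ge3$, the function $\varphi_{12}$ equals $\rho_1t^2+\rho_2(t-2/n)^2$ up to a constant. Local minimality at the interior point $t=1/(n-1)$ gives $\rho_1=\frac{n-2}n\rho_2$ and $\rho_1+\rho_2\ge0$. Hence $\rho_1,\rho_2\ge0$. If $n\ge4$, local minimality along $\e_3-\e_4$ gives $\rho_3\ge0$. So $\e/n$ is a global minimizer, although $V$ is not a clique.

(b) Let $\bar\varphi$ be the average of the functions $\varphi_{ij}$. For $\z\in Z$, let $\bar\z\in Z$ be the average of all permutations of $\z$; it is a multiple of $\e$. Let $\z^*$ minimize $\bar\varphi$ over the multiples of $\e$ in $Z$. By symmetry, all $\varphi_{ij}$ are active at $\z^*$, and $\nabla\bar\varphi(\z^*)$ is a multiple of $\e$. Therefore $\nabla\bar\varphi(\z^*)\T(\z-\z^*)=\nabla\bar\varphi(\z^*)\T(\bar\z-\z^*)\ge0$ for all $\z\in Z$, and $\z^*$ is stationary.
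\end{proof}

In model~\eqref{eq:box} with $\beta>\beta^*$, the point in (b) is the origin, which represents the empty clique.

\section{A projection-free algorithm that identifies a common clique}\label{sec:alg}

An iterative method reaches only approximate stationarity. We show that Theorem~\ref{thm:main}(a) is robust to this, and to inexact knowledge of the active set. Here $Y=[0,1]^n$.

\subsection{Preliminaries}

Following~\cite{BFRS}, we assume that the adversary, queried at $\y$, reveals the approximately active set $\UU^\delta(\y):=\{\Ub\in\UU:h_\Ub(\y)\ge H(\y)-\delta\}$.

\begin{definition}
For $\delta\ge0$, the \emph{$\delta$-gap} at $\y\in Y$ is
\begin{equation}\label{eq:gap}
c_\delta(\y):=-\min_{\z\in Y}\ \max_{\Ub\in\UU^\delta(\y)}\nabla h_\Ub(\y)\T(\z-\y)\ \ge0\,.
\end{equation}
\end{definition}

The gap is computed by a linear program, and $c_0(\y)=0$ means that $\y$ is stationary. Replacing $\UU^\delta(\y)$ by a nonempty subset can only increase the gap. The next theorem therefore also covers the stopping test of~\cite[Algorithm~1]{BFRS}, when that method is applied to~\eqref{eq:box}.

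\begin{theorem}\label{thm:error}
Let $\beta\ge2\beta^*$, for instance $\beta=n$. Suppose that $\y\in Y$ satisfies $c_\delta(\y)\le\xi$, and put $C:=\{i:y_i>\frac12\}$. Then
\[
\beta P(\y)\le\xi+\delta\qquad\text{and}\qquad\norm{\y-\y(C)}^2\le4\xi+2\delta\,.
\]
If $\xi+\delta\le\beta/4$, then $C$ is a common clique.
\end{theorem}

\begin{proof}
For $\Ub\in\UU^\delta(\y)$ we have $2\beta q_\Ub(\y)\ge2\beta P(\y)-\delta$. Using the direction of Lemma~\ref{lem:descent} in~\eqref{eq:gap}, we obtain
\[
-\xi\le\delta-2(\beta-\beta^*)P(\y)\le\delta-\beta P(\y)\,,
\]
which is the first estimate. If $\xi+\delta\le\beta/4$, then $P(\y)\le\frac14$, so $C$ contains no conflict by~\eqref{eq:basic}.

For the second estimate, take $\av$ from Lemma~\ref{lem:cover}(b) and put $d_i:=y_i\big(\frac12(1-y_i)-a_i\big)$. Then $0\le y_i+d_i\le\frac12y_i(3-y_i)\le1$, so $\y+\dv\in Y$. For each conflict $ij$,
\[
d_iy_j+d_jy_i=y_iy_j\big(1-\tfrac12(y_i+y_j)-a_i-a_j\big)\le0\,.
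\]
Hence, for all $\Ub\in\UU$,
\[
\nabla h_\Ub(\y)\T\dv\le-2\y\T\dv\le-\sum_iy_i^2(1-y_i)+2\beta^*P(\y)\,.
\]
Since $c_\delta(\y)\le\xi$ and $2\beta^*P(\y)\le\xi+\delta$, it follows that $\sum_iy_i^2(1-y_i)\le2\xi+\delta$. It remains to use the inequality $\min\{t,1-t\}^2\le2t^2(1-t)$, valid for $t\in[0,1]$.
\end{proof}

\subsection{Algorithmic scheme}

Algorithm~\ref{alg} takes Frank--Wolfe steps~\cite{FW}, with a min-max linear subproblem modelled on that of~\cite{BFRS}. It then rounds the last iterate and extends the result greedily. Each test in the extension needs one query, because a set $S$ is a common clique if and only if $P(\y(S))=0$.

\begin{algorithm}[ht]
\caption{Frank--Wolfe on the box, with greedy extension}\label{alg}
\begin{algorithmic}[1]
\State Choose $\y_0\in Y$ and $\xi\in(0,\frac14]$. Set $\beta=n$, $\delta=\xi$, $\alpha=\xi/(4n^3)$ and $\y=\y_0$.
\While{$c_\delta(\y)>\xi$}
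\State Let $\z$ attain the minimum in~\eqref{eq:gap}, and replace $\y$ by $\y+\alpha(\z-\y)$.
\EndWhile
\State Set $C_0=\{i:y_i>\frac12\}$ and $C=C_0$.
\For{$j\in V\setminus C_0$, in order of nonincreasing $y_j$}
\State Add $j$ to $C$ if $P(\y(C\cup\{j\}))=0$.
\EndFor
\State \Return $C$
\end{algorithmic}
\end{algorithm}

\subsection{Finite termination guarantees}

\begin{theorem}\label{thm:alg}
For every family $\UU$, the first loop of Algorithm~\ref{alg} ends after at most
\[
\frac{8n^3\,(H(\y_0)+\omega)}{\xi^2}\le\frac{8n^6}{\xi^2}
\]
steps. At that point $C_0$ is a common clique and $\norm{\y-\y(C_0)}^2\le6\xi$. The output is a maximal common clique $C\supseteq C_0$ with $|C|\ge-H(\y)\ge-H(\y_0)$.
\end{theorem}

\begin{proof}
Consider one step, and put $\dv=\z-\y$. As $h_\Ub$ is a quadratic form,
\[
h_\Ub(\y+\alpha\dv)=h_\Ub(\y)+\alpha\nabla h_\Ub(\y)\T\dv+\alpha^2h_\Ub(\dv)\,.
\]
All entries of $\y$ and $\dv$ have absolute value at most one. Hence $|\nabla h_\Ub(\y)\T\dv|\le2n^2(n-1)+2n\le2n^3$ and $\alpha^2h_\Ub(\dv)\le\alpha^2n^3=\alpha\xi/4$. For $\Ub\in\UU^\delta(\y)$ we also have $\nabla h_\Ub(\y)\T\dv<-\xi$. Therefore
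\[
h_\Ub(\y+\alpha\dv)\le
\begin{cases}
H(\y)-\alpha\xi+\alpha\xi/4&\text{if }\Ub\in\UU^\delta(\y)\,,\\
H(\y)-\xi+\xi/2+\alpha\xi/4&\text{otherwise.}
\end{cases}
\]
Both bounds are at most $H(\y)-\alpha\xi/2=H(\y)-\xi^2/(8n^3)$. By Theorem~\ref{thm:main} we have $H\ge-\omega$ on $Y$, and clearly $H(\y_0)+\omega\le n^2(n-1)+n\le n^3$. This bounds the number of steps.

The claims about $C_0$ follow from Theorem~\ref{thm:error}, since $\xi+\delta\le\frac12\le n/4$. The output is a maximal common clique by construction. Each $j\notin C$ was rejected because of a conflict with some $i\in C$ satisfying $y_i\ge y_j$, so $y_j^2\le P(\y)$. Thus $-H(\y)\le|C|+nP(\y)-2nP(\y)\le|C|$.
\end{proof}

The proof also applies to any line search that does at least as well as the step $\alpha$. A greedy scan alone would of course find some maximal common clique. The point of Theorem~\ref{thm:alg} is that the continuous phase cannot end at a conflicting selection, so no vertex it selects has to be discarded.

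\section{Conclusion}\label{sec:concl}

The correspondence between local solutions and maximal cliques, known for a single graph, extends to adversarial uncertainty once the simplex is replaced by a box. The resulting quadratic min-max problem has one parameter, needs no stability notion, and has no stationary points other than the common cliques. Its optimal worst-case penalty threshold is $b(n,m)\le n/2$. For the model of~\cite{BFRS}, global equivalence holds without stability, while local equivalence fails for all parameter values.

Our results are theoretical, and we have not tried to optimize the iteration bound. It would be useful to test how the size of the cliques found depends on $\beta$, in particular when $\beta$ is raised gradually towards the threshold. Another open task is to find the optimal threshold for an individual family, for which $\beta^*$ is only an upper bound.

\end{document}
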